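# The Energy–Bandwidth Staircase of Online Linear Over-the-Air Model Aggregation on Fading Sub-Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air computation is a bandwidth-efficient way to add model updates in federated edge learning (FEEL). However, devices in deep fades cannot afford channel inversion, and time-correlated sparsification with hybrid aggregation (TCS-H) leaves them out. In this work, we determine the cost of including them under online scheduling. We consider $N$ devices, $M$ independent Rayleigh sub-channels, $T$ fading rounds, and a free digital link for a fraction $\delta$ of the entries. All symbols arrive with the same power. Let $B=\min\{N/\ln(NT),1/\delta\}$ and $\rho_r=1+M^{-1}+\dots+M^{1-r}$. Fix $M$ and a bandwidth of $\rho\in[\rho_r,\rho_{r+1})$ resource blocks per entry, and let $T>r$. As $B\to\infty$, the least energy per entry of adaptive linear schemes that recover the sum with probability at least $1-1/\ln B$ is
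$$\big(M^r(\rho_{r+1}-\rho)+o(1)\big)\ln^{(r)}B,$$
where $\ln^{(r)}$ is the $r$-fold logarithm. For $M\ge2$, bounded energy is possible exactly when $\rho\ge M/(M-1)$. With the device-level scheduling of TCS-H, no fixed bandwidth suffices. The same order in $N$ is necessary for nonlinear codes that schedule whole sub-channels over a fixed horizon. It is also necessary for analog power control with a fixed linear receiver, bounded received power and bounded error.

## I. Introduction

In federated edge learning (FEEL), wireless devices train a common model by repeatedly sending updates to a base station (BS). The BS needs only the sum of these updates. Over-the-air computation (OAC) forms this sum in the channel, with a bandwidth independent of the number of devices [1].

However, each device must invert its channel, and under Rayleigh fading this has infinite expected cost. The TCS-H algorithm of Sun, Zhou, Niu and Gündüz [2] illustrates the difficulty. Building on [3], it sends the entries on a shared mask over the air on $M$ sub-channels, and a few further entries digitally. A device takes part only if inverting all its sub-channels costs less than a threshold. The convergence analysis in [2] assumes full participation, while its experiments schedule about 11 to 13 of 20 devices. Better online scheduling is left open. We ask how much bandwidth and energy any online policy needs to deliver the full sum.

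One line of work accepts an incomplete or distorted sum. Truncated inversion drops the entries on weak sub-channels [4]. Power control balances misalignment against noise [5], with scaling laws in [6], and Lyapunov scheduling spreads an energy budget over the rounds [7]. These results concern uncoded transmission.

Another line uses several transmissions per entry. Retransmissions reduce noise [8], and multiple slots let devices avoid fades [9]. Opportunistic computation of partial sums achieves a rate that does not vanish with the number of devices, on flat [10] and wide-band [11] channels, when the number of fading blocks tends to infinity. We know of no published energy converse for OAC schemes that code across sub-channels and finitely many rounds with causal channel knowledge.

In this paper, we find the asymptotically exact trade-off for linear schemes whose symbols arrive with a common power. For fixed $M$, many devices and a vanishing digital fraction, each further logarithm applied to the energy costs $1/M$ times as much bandwidth as the previous one. The resulting staircase accumulates at $M/(M-1)$. The converse allows global channel knowledge, feedback, data-dependent masks, and any subexponential number of rounds. Its main tool is a sampling inequality that holds for all subspaces at once, over any field. Section V gives order-optimal converses for two restricted nonlinear classes.

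## II. Sub-Channel Skipping with Hybrid Aggregation for FEEL

Each of $N$ devices holds a vector $\mathbf g_n\in\mathbb F^K$. It contains the entries on one global mask, or on many masks if several updates are coded jointly. The field $\mathbb F$ is arbitrary. The BS wants $\mathbf s=\sum_n\mathbf g_n$.

The gain $h_{t,n,m}$ of device $n$ on sub-channel $m$ is constant in round $t$. The gains are i.i.d. Rayleigh with $\mathbb E|h|^2=1$, independently of the data. Every transmitted symbol arrives with unit power, and so costs $c_{t,n,m}=|h_{t,n,m}|^{-2}$. Up to normalization, this is the energy model of [2] for entries of equal magnitude. Except in Theorem 1(b), we use only that the costs are i.i.d., nonnegative, and satisfy
$$x\Pr(c>x)\to1\quad(x\to\infty).\tag{1}$$
Hence $\Pr(c>x)\le\kappa/x$ for a constant $\kappa$, and
$$\mu(\tau)\triangleq\mathbb E\min\{c,\tau\}\sim\ln\tau .$$

A *linear scheme* uses at most $T$ rounds and $\rho K$ resource blocks, where a block is one symbol on one sub-channel. In each round, it assigns any number of blocks, possibly none, to each sub-channel. For each block it selects $(\mathbf v_1,\dots,\mathbf v_N)\in(\mathbb F^K)^N$. The BS receives $\sum_n\mathbf v_n^\top\mathbf g_n$, and every device with $\mathbf v_n\ne0$ pays its cost. These choices may depend on anything except the costs of later rounds. Receiver noise is deferred to Section V.

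At the end, the BS may request at most $\delta NK$ linear functionals of individual vectors $\mathbf g_n$, free of charge. This idealizes the digital link of TCS-H, and also covers schemes that drop a fraction $\delta\ge0$ of the entries. The scheme succeeds if the $K$ functionals defining $\mathbf s$ lie in the span of all those received. We write $\varepsilon$ for its failure probability and $\mathcal E$ for its expected total cost divided by $NK$. Define
$$B=\min\Big\{\frac N{\ln(NT)},\frac1\delta\Big\},\qquad \rho_r=\sum_{j=0}^{r-1}M^{-j}.$$
Constants in $O(\cdot)$ may depend on $M$, $r$, $\rho$ and the cost distribution.

Algorithm 1 gives our scheme, for $K$ divisible by $M^r$.

> **Algorithm 1: Sub-Channel Skipping with $r$ Passes**
>
> 1. Set $\mathbf e_{0,n}=\mathbf g_n$ and choose thresholds $\tau_1,\dots,\tau_r$.
> 2. In pass $j=1,\dots,r$, which occupies a new round, each device $n$:
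>    - splits $\mathbf e_{j-1,n}$ into $M$ equal segments $\mathbf e_{j-1,n}^{(m)}$;
>    - finds its most costly sub-channel $m^*$;
>    - sets $\mathbf e_{j,n}=\mathbf e_{j-1,n}^{(m^*)}$ if that cost exceeds $\tau_j$, and $\mathbf e_{j,n}=0$ otherwise;
>    - sends $\mathbf e_{j-1,n}^{(m)}-\mathbf e_{j,n}$ on each sub-channel $m$.
> 3. The remaining nonzero $\mathbf e_{r,n}$ are sent digitally, if the budget permits.

The algorithm has three components.

*1) Skipping:* A device in a deep fade subtracts the affected segment from all its segments, and is thus silent on its worst sub-channel. This is the classical way to mask a known defective memory cell [12].

*2) Error Memory:* The missing part is $(\mathbf e_{j,n},\dots,\mathbf e_{j,n})$, whichever sub-channel was skipped. The errors of all devices are therefore aligned, and the next pass is $M$ times shorter. A device that does not skip is silent afterwards. Geometrically shrinking corrections are familiar from feedback coding [13].

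*3) Global Aggregation:* If $\mathbf y_{j,m}$ is the received vector, then
$$\sum_n\mathbf e_{j-1,n}^{(m)}=\mathbf y_{j,m}+\sum_n\mathbf e_{j,n}.$$
The BS recovers $\mathbf s$ by going backwards from $j=r$.

## III. Threshold Selection and Energy Consumption

A device rarely reaches a late pass, so it can afford a much higher threshold there. The same principle produces towers of exponentials in feedback communication [14].

**Theorem 1.** *(a) Fix $M$, $r$ and $\rho\in[\rho_r,\rho_{r+1})$. If $T>r$ and $B\to\infty$, then for suitable $K$ some linear scheme has $\varepsilon\le1/\ln B$ and*
$$\mathcal E\le\big(M^r(\rho_{r+1}-\rho)+o(1)\big)\ln^{(r)}B.$$

*(b) Under Rayleigh fading, for $M\ge2$, every $N$, and $K$ divisible by $M-1$, some one-round scheme has $\rho=\frac M{M-1}$, $\delta=\varepsilon=0$ and $\mathcal E=\frac M{M-1}\ln M$.*

*Proof.* (a) Algorithm 1 uses $\rho_rK$ blocks. Take $\tau_r=B\ln^3B$ and $\tau_j=\ln\tau_{j+1}$.

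If a device uses a sub-channel whose cost exceeds $\tau_j$, that cost is at most its second largest one. The second largest cost has a tail at most $(M\kappa/x)^2$, and so a finite mean. A device that reaches pass $j$ therefore pays at most $\mu(\tau_j)+O(1)$ per block in expectation. For $j\ge2$, it reaches this pass with probability at most $M\kappa/\tau_{j-1}$. Thus
$$\mathcal E\le\mu(\tau_1)+O(1)=(1+o(1))\ln^{(r)}B.$$

The expected number of devices that skip in every pass is at most $NM\kappa/\tau_r$. There are three cases.

- If $B=1/\delta$, this number exceeds $\delta N$ with probability $O(\ln^{-2}B)$.
- If $B=N/\ln(NT)$ and $T\le N$, it is nonzero with probability $O(\ln^{-2}B)$.
- If $B=N/\ln(NT)$ and $T>N$, postpone the last pass until all $MN$ costs are at most $\tau_r$. Each round qualifies with probability at least $(1-\kappa/\tau_r)^{MN}=T^{-o(1)}$, so the failure probability is at most $\exp(-T^{1-o(1)})$. The energy bound is unchanged, since $\mathbb E[c\mid c\le\tau_r]\le\mu(\tau_r)$.

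Finally, use $r$ passes on a fraction $M^r(\rho_{r+1}-\rho)$ of the entries, and $r+1$ passes on the rest. Rounding this fraction up has a negligible effect for large $K$.

(b) Split $\mathbf g_n$ into $M-1$ segments, append a zero segment, and run one pass with threshold zero. Then $\mathbf y_{1,m}-\mathbf y_{1,M}$ is the $m$-th segment of $\mathbf s$. A sub-channel with power gain $x$ is used with probability $1-e^{-(M-1)x}$. The expected cost per block is
$$\int_0^\infty\frac{e^{-x}-e^{-Mx}}x\,dx=\ln M.\qquad\blacksquare$$

## IV. Converse Analysis

In this section, we show that no linear scheme improves on Theorem 1(a).

Let $\pi_n:(\mathbb F^K)^N\to\mathbb F^K$ select the coefficients of device $n$. For subspaces $X,Y$, define
$$w_n(X)=\dim\pi_nX,\qquad w(X)=\sum_nw_n(X).$$
Write $\dim(X|Y)=\dim(X+Y)-\dim Y$, and define $w_n(X|Y)$ and $w(X|Y)$ likewise. All three are nondecreasing in $X$ and nonincreasing in $Y$. Also, $w$ is submodular:
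$$w(X+Y)+w(X\cap Y)\le w(X)+w(Y).$$

For a subspace $C$ and $u>0$, put
$$\Phi_u(C)=\min_{X\subseteq C}\big[\dim(C|X)+w(X)/u\big].\tag{2}$$
This counts the dimensions of $C$, discounting those that involve fewer than $u$ devices. The first lemma is the subspace form of the principal partition of a submodular function [15].

**Lemma 1.** *There is a largest minimizer $C^u$ in (2). It is nondecreasing in both $C$ and $u$, and*
$$u\Phi_u(C)=\int_0^u\dim(C|C^x)\,dx.\tag{3}$$
*Every minimizer $U$ satisfies $w(U)\le u\dim U$ and*
$$w(Y|U)\ge u\dim(Y|U)\quad\text{for all }Y\subseteq C.\tag{4}$$

*Proof.* The minimizers maximize the supermodular function $\phi_u(X)=u\dim X-w(X)$. Let $X$ be optimal for $(C,u)$ and $Y$ for $(C',u')$, where $C\subseteq C'$ and $u\le u'$. Then
$$\phi_{u'}(X+Y)-\phi_{u'}(Y)\ge\phi_{u'}(X)-\phi_{u'}(X\cap Y)\ge\phi_u(X)-\phi_u(X\cap Y)\ge0.$$
So $X+Y$ is optimal for $(C',u')$. This gives the largest minimizer and its monotonicity.

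The function $u\Phi_u(C)$ is piecewise linear, tends to zero as $u\to0$, and has slope $\dim(C|C^u)$ almost everywhere. This gives (3). Comparing $U$ with $0$ and with $U+Y$ gives the last two claims. ∎

The next lemma limits what a scheduler gains by choosing a subspace after seeing the costs. It is in the spirit of Karger's sampling theorem for matroids [16].

**Lemma 2.** *Let $\xi_1,\dots,\xi_N\in[0,\tau]$ be i.i.d. with mean $\mu>0$. Fix $C$, $u>0$ and $0<\eta<1$. There is a random variable $Z\ge0$, with $\mathbb EZ\le N\dim C\cdot e^{-\eta^2\mu u/(2\tau)}$, such that all subspaces $X\subseteq C$ simultaneously satisfy*
$$\int_u^\infty\dim(X|C^x)\,dx\le\frac{\sum_n\xi_nw_n(X|C^u)}{(1-\eta)\mu}+Z.\tag{5}$$

*Proof. 1) Reduction to one layer.* As $x$ grows, $C^x$ runs through a chain $0=U_0\subset\dots\subset U_k=C$. Let $x_i$ be the point where it changes from $U_{i-1}$ to $U_i$. By continuity, both are minimizers at $x_i$.

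On $V_i=U_i/U_{i-1}$, the map $\pi_n$ induces a map $\bar\pi_n$ to $\pi_nU_i/\pi_nU_{i-1}$. By (4),
$$\sum_n\dim\bar\pi_nY\ge x_i\dim Y\quad\text{for all }Y\subseteq V_i.\tag{6}$$
In particular, $x_i\le N$.

Let $C^u=U_j$ and $X_i=X\cap U_i$, and let $Y_i$ be the image of $X_i$ in $V_i$. The left side of (5) equals $\sum_{i>j}(x_i-u)\dim Y_i$. Moreover,
$$w_n(X|U_j)=\sum_{i>j}w_n(X_i|X_{i-1}+U_j)\ge\sum_{i>j}\dim\bar\pi_nY_i.$$
For each $i>j$, put $a=(1-\eta)\mu x_i$ and
$$G_i=\max_{Y\subseteq V_i}\Big[a\dim Y-\sum_n\xi_n\dim\bar\pi_nY\Big]\ge0.$$
Then (5) holds with $Z=\sum_{i>j}G_i/((1-\eta)\mu)$. It suffices to prove
$$\mathbb EG_i\le a\dim V_i\cdot e^{-\eta^2\mu x_i/(2\tau)}.\tag{7}$$

*2) Poisson comparison.* We use a standard convex-order argument. Let $\psi$ be convex, and let $\zeta_k$ be a sum of $k$ independent copies of $\xi_1$. Since the copies are nonnegative, $\mathbb E\psi(\zeta_k)$ is convex in $k$. By Jensen's inequality, replacing $k=1$ by a Poisson variable of mean one cannot decrease it.

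As $G_i$ is convex in each $\xi_n$, we may make this replacement for every $n$. The new weights are obtained by drawing a Poisson number, of mean $N$, of independent pairs $(n,\xi)$. In each pair, $n$ is uniform and $\xi$ is an independent copy of $\xi_1$, which is added to the weight of $n$.

*3) A potential.* Maintain subspaces $Q_s\subseteq V_i$, nondecreasing in $s\in\mathbb R$. Initially $Q_s=0$ for $s<0$ and $Q_s=V_i$ otherwise. A pair $(n,\xi)$ replaces them by
$$Q_s'=Q_{s-\xi}+(Q_s\cap\ker\bar\pi_n).$$
For any $Y$, the space $Y\cap Q_s'$ contains $(Y\cap Q_{s-\xi})+(Y\cap Q_s\cap\ker\bar\pi_n)$. Rank–nullity gives
$$\dim(Y\cap Q_s)-\dim(Y\cap Q_s')\le\dim\bar\pi_n(Y\cap Q_s)-\dim\bar\pi_n(Y\cap Q_{s-\xi}),\tag{8}$$
with equality for $Y=V_i$. The right side integrates over $s$ to $\xi\dim\bar\pi_nY$. Summing over the pairs, the final subspaces satisfy
$$\sum_n\xi_n\dim\bar\pi_nY\ge\int_0^\infty\dim(Y|Q_s)\,ds\ge a(\dim Y-\dim Q_a).$$
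Hence $G_i\le a\dim Q_a$.

Let $\lambda=\eta/\tau$ and $\Psi=\int_0^\infty\lambda e^{-\lambda s}\dim Q_s\,ds$, which starts at $\dim V_i$. By the equality in (8), one pair decreases $\Psi$ by
$$(1-e^{-\lambda\xi})\int_0^\infty\lambda e^{-\lambda s}\dim\bar\pi_nQ_s\,ds.$$
By (6), the expected decrease is at least $\beta x_i\Psi/N$, where
$$\beta=\mathbb E(1-e^{-\lambda\xi})\ge(1-\eta/2)\lambda\mu.$$
At the end, therefore, $\mathbb E\Psi\le e^{-\beta x_i}\dim V_i$. Since $\dim Q_a\le e^{\lambda a}\Psi$, we obtain (7). ∎

Now consider any linear scheme with $N\ge3$. Let $S_{t,m}$ be the span of the coefficient vectors used on sub-channel $m$ in round $t$. Starting from the target space $C_0=\{(\mathbf v,\dots,\mathbf v):\mathbf v\in\mathbb F^K\}$, define
$$C_t=C_{t-1}+\sum_mS_{t,m},\qquad C=C_T,\qquad p(b)=\frac{\mathbb E\,\Phi_{N/b}(C)}K.$$
Note that $\dim C\le D\triangleq(\rho+1)K$.

A transmission close to $C_{t-1}$ is chosen from a space fixed before the fading is seen. By Lemma 2, it is expensive unless it involves few devices. Each new dimension lets the scheme escape this restriction only once per sub-channel. The following recursion makes this precise.

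**Lemma 3.** *For $1\le b\le B$, we have $1\le p(b)\le\rho+b/B+\varepsilon$. Suppose also that $0<\eta\le1/2$, $b\le b'\le B$, and $\tau=\eta^3b'/b$ satisfies $\mu(\tau)\ge1$. Then*
$$p(b)\le M\big(p(b')-1\big)+\frac{b\,\mathcal E}{(1-\eta)\mu(\tau)}+\varepsilon+O(\eta).\tag{9}$$

*Proof.* Put $u=N/b$, $u'=N/b'$ and $u''=2\eta u$. Under the hypotheses of (9), we have $\tau\ge1$ and
$$\max\{\ln(NT),\delta N\}\le u'\le\tau u'=\eta^3u\le u''.\tag{10}$$

*1) Decoding.* Let $L=\sum_{t,m}S_{t,m}$. On success, let $R$ be the intersection of $C$ with the span of the digital functionals. Then $C=L+R$ and $w(R)\le\delta NK$. Taking $X=R$ in (2) on success, and $X=0$ on failure, gives the upper bound on $p(b)$.

On failure, set $R=C_0$, so that $C=L+R$ always holds. For $x\ge u''$, (4) and (10) give
$$\dim(R|C^x)\le\eta^2K+K\mathbf 1_{\{\text{failure}\}}.\tag{11}$$

*2) New dimensions.* Put $W_t=C_t^{u'}$ and $f_t=\dim(C_t|C_{t-1}+W_t)$. Using $W_t\cap C_{t-1}$ in (2) for $C_{t-1}$ gives
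$$\Phi_{u'}(C_t)\ge\Phi_{u'}(C_{t-1})+f_t.$$
Every $X\subseteq C_0$ has $w(X)=N\dim X$, so $\Phi_{u'}(C_0)=K$. Hence
$$\mathbb E\sum_tf_t\le K\big(p(b')-1\big).\tag{12}$$
This argument applies to every $b'\ge1$, so $p\ge1$.

*3) The remaining transmissions.* Let $X_{t,m}=C_{t-1}\cap(S_{t,m}+W_t)$. The space $S_{t,m}\cap(C_{t-1}+W_t)$ has codimension at most $f_t$ in $S_{t,m}$ and lies in $X_{t,m}+W_t$. For $x\ge u''$, Lemma 1 gives $C^x\supseteq W_t+C_{t-1}^x$. Therefore
$$\dim(S_{t,m}|C^x)\le f_t+\dim(X_{t,m}|C_{t-1}^x).\tag{13}$$

Since $W_{t-1}$ lies in both $W_t$ and $C_{t-1}^{u''}$,
$$w_n(X_{t,m}|C_{t-1}^{u''})\le w_n(S_{t,m})+w_n(W_t)-w_n(W_{t-1}).$$
Device $n$ pays at least $c_{t,n,m}w_n(S_{t,m})$ on this sub-channel in this round.

Condition on the past, and apply Lemma 2 to $C_{t-1}$ at level $u''$, with $\xi_n=\min\{c_{t,n,m},\tau\}$. Then sum over $t$ and $m$. The increments of $w(W_t)$ telescope, and $w(W_T)\le u'D$. We obtain
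$$\mathbb E\sum_{t,m}\int_{u''}^\infty\dim(X_{t,m}|C_{t-1}^x)\,dx\le\frac{NK\mathcal E+M\tau u'D}{(1-\eta)\mu(\tau)}+MTNDe^{-u'}.\tag{14}$$
By (10), the terms containing $D$ are $O(\eta uK)$.

*4) Summation.* In (3), the interval $[0,u'']$ contributes at most $2\eta uD$. On the rest, use
$$\dim(C|C^x)\le\dim(R|C^x)+\sum_{t,m}\dim(S_{t,m}|C^x).$$
Substituting (11)–(14) and dividing by $uK$ gives (9). ∎

**Theorem 2.** *Fix $M$, $r$ and $\rho\in[\rho_r,\rho_{r+1})$. Let $B\to\infty$, with $K$ and $\mathbb F$ arbitrary. Every linear scheme with $\varepsilon=o(1)$ satisfies*
$$\mathcal E\ge\big(M^r(\rho_{r+1}-\rho)-o(1)\big)\ln^{(r)}B.$$

*Proof.* Let $\Lambda=\ln^{(r)}B$. The claimed coefficient is at most one, so we may assume $\mathcal E\le\Lambda$. Fix a small $\eta$ and set
$$b_r=\eta B,\qquad b_j=\frac{\eta\ln b_{j+1}}\Lambda\quad(1\le j<r),\qquad b_0=1.$$
Downward induction gives $\ln b_j\sim\ln^{(r-j+1)}B$ for $j\ge1$. Also, $\mu(\eta^3b_{j+1}/b_j)\sim\ln b_{j+1}$.

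Apply (9) to consecutive pairs. For large $B$, the energy term is at most $\mathcal E/\Lambda+O(\eta)$ when $j=0$, and is $O(\eta)$ otherwise. Thus
$$p(b_1)\ge1+\frac{1-\mathcal E/\Lambda}M-O(\eta),\qquad p(b_{j+1})\ge1+\frac{p(b_j)}M-O(\eta)\quad(1\le j<r).$$
Since $\rho_{j+1}=1+\rho_j/M$,
$$\rho+\eta+\varepsilon\ge p(b_r)\ge\rho_{r+1}-M^{-r}\mathcal E/\Lambda-O(\eta).$$
Let $B\to\infty$ and then $\eta\to0$. ∎

Theorems 1 and 2 match whenever $T>r$. We remark that the number of logarithms is set by the bandwidth, however many rounds are available. If $\delta\to0$ and $\ln T=o(N)$, then $B\to\infty$ with $N$, and the energy diverges at every step of the staircase.

## V. Nonlinear Codes and Analog Power Control

The same breakpoints appear in two further models. In both, $\delta=0$, $N\to\infty$, and the number $\ell_{t,m}$ of blocks on sub-channel $m$ in round $t$ is fixed in advance, with total at most $\rho K$. We fix $M$, $r$ and $\rho<\rho_{r+1}$, and replace $\mathcal E$ by $\max\{\mathcal E,1\}$.

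Both proofs end with one observation. For constant $k$ and numbers $b_j\ge2$,
$$b_1\le e^{k\mathcal E},\quad b_{j+1}\le\exp(b_j^k),\quad b_r^k>N\quad\Longrightarrow\quad\mathcal E=\Omega(\ln^{(r)}N).\tag{15}$$
Indeed, for a large constant $k'\ge k$, the numbers $z_j=b_j^{k'}$ satisfy $z_{j+1}\le e^{z_j}$.

*1) Nonlinear Codes:* Let $\mathbb F$ be finite and the $\mathbf g_n$ independent and uniform. On each pair $(t,m)$, a device is either silent or pays for all $\ell_{t,m}$ blocks. The schedule may depend on the costs so far, earlier received signals, and common randomness. An active device sends any function of these and of $\mathbf g_n$.

**Theorem 3.** *In this model, let $T$ be fixed. If some decoder recovers $\mathbf s$ with probability $1-o(1)$, then $\mathcal E=\Omega(\ln^{(r)}N)$, with a constant that may depend on $T$.*

*Proof.* Entropies are in base $|\mathbb F|$ and are conditional on the costs, the common randomness and the random sets below. A subscript $A$ denotes further conditioning on all $\mathbf g_n$ with $n\notin A$. Let $A_b$ contain each device independently with probability $b/N$. Write $\mathbf y^t$ for everything received up to round $t$, and put
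$$p(b)=H_{A_b}(\mathbf s,\mathbf y^T)/K.$$
Fano's inequality gives $H(\mathbf s|\mathbf y^T)=o(K)$, so $1-e^{-b}\le p(b)\le\rho+o(1)$.

Fix a small $\eta$. Let $b\ge1/\eta$ and $b'=\exp(k_0\mathcal Eb)\le N$, where $k_0=k_0(\eta)$ is large. We claim that
$$H_{A_b}(\mathbf y_{t,m}|\mathbf y^{t-1})\le H_{A_{b'}}(\mathbf y_{t,m}|\mathbf s,\mathbf y^{t-1})+O(\eta K).\tag{16}$$
This is trivial if $\ell_{t,m}<\eta K$, so assume otherwise.

By (1), $\Pr(x<c\le2x)\ge1/(3x)$ for all $x$ beyond some $x_0$. Consider the first $J=\lceil3b\mathcal E/\eta^3\rceil$ dyadic intervals above $x_0$. The expected cost per block on $(t,m)$ is at most $N\mathcal E/\eta$. So one interval $I$, with $q=\Pr(c\in I)$, satisfies
$$\sum_n\Pr(c_{t,n,m}\in I,\ n\text{ active})\le\frac{3Nq\mathcal E}{\eta J}.$$

Draw an independent copy of $A_{b/(\eta q)}$, and let $S$ consist of its members with cost in $I$. Then $S$ contains an active device with probability at most $\eta$. It is distributed as $A_{b/\eta}$, independently of the past. For large $k_0$, we can couple the sets so that $A=A_b\cup S\subseteq A_{b'}$, with $A_{b'}$ independent of the costs.

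The difference of the two entropies in (16) is now at most $I_A(\mathbf s;\mathbf y_{t,m}|\mathbf y^{t-1})$. When $S$ is silent, $\mathbf y_{t,m}$ is determined by $\mathbf y^{t-1}$ and the data outside $S$. This mutual information is therefore at most
$$\eta K+H_A(\mathbf s,\mathbf y^{t-1})-H_S(\mathbf s,\mathbf y^{t-1}).$$
By independence of the data, the set function $S\mapsto H_S(\mathbf s,\mathbf y^{t-1})$ is monotone and submodular. Its mean on an independent sample is thus concave in the sampling rate. The rate of $A$ is at most $1+\eta$ times that of $S$, so the last difference is at most $\eta(\rho+1)K$. This proves (16).

Summing (16) over $t,m$ and using the chain rule gives
$$p(b)\le M\big(p(b')-1\big)+O(\eta)+o(1).$$
Start at $b_0=1/\eta$ and iterate. If $b_r\le N$, then $\rho\ge\rho_{r+1}-O(\eta)-o(1)$, which is false for small $\eta$. Now apply (15). ∎

*2) Analog Power Control:* Let the $\mathbf g_n$ be independent real vectors with zero mean and identity covariance. Device $n$ makes a vector $\mathbf x_{t,n,m}$ arrive at the BS, at energy $c_{t,n,m}\|\mathbf x_{t,n,m}\|^2$, as in [2]. This vector may be any function of $\mathbf g_n$ and the costs so far. The BS outputs $\mathbf W(\sum_n\mathbf x_n+\mathbf z)$, where $\mathbf x_n$ stacks the signals of device $n$, $\mathbf z$ is standard Gaussian noise, and $\mathbf W$ is a fixed matrix.

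**Theorem 4.** *In this model, suppose that for a constant $\nu$ the mean squared error in $\mathbf s$ is at most $\nu K$, and $\sum_n\mathbb E\|\mathbf x_n\|^2\le\nu NK$. Then $\mathcal E=\Omega(\ln^{(r)}N)$, uniformly in $K$ and $T$.*

*Proof.* Constants may depend on $\nu$. Subtracting from each $\mathbf x_n$ its mean given the costs increases neither the error nor the energies. The errors of different devices are then uncorrelated. For the pair $(\mathbf g,\mathbf x)$ of a uniformly chosen device,
$$\mathbb E\|\mathbf g-\mathbf{Wx}\|^2\le\nu K/N,\qquad\|\mathbf W\|_F^2\le\nu K,\qquad\mathbb E\|\mathbf x\|^2\le\nu K.$$

Let $\mathbf A_t$ be the error covariance of the best linear prediction of $\mathbf x_t$ from $(\mathbf g,\mathbf x^{t-1})$. Define $p(b)$ so that $K(p(b)-1)$ is the total number of eigenvalues above $1/b$ of all the $\mathbf A_t$.

The prediction $\hat{\mathbf x}$ of $\mathbf x_{t,m}$ is independent of its cost $c$. With $\mathbf A_{t,m}$ the corresponding diagonal block of $\mathbf A_t$,
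$$\mu(\tau)\,\mathbb E[\hat{\mathbf x}\hat{\mathbf x}^\top]=\mathbb E[\min\{c,\tau\}\hat{\mathbf x}\hat{\mathbf x}^\top]\preceq2\mathbb E[c\,\mathbf x_{t,m}\mathbf x_{t,m}^\top]+2\tau\mathbf A_{t,m}.$$
Take $\tau=\sqrt b$. Let $\Pi_b$ project onto the eigenvectors of all the $\mathbf A_{t,m}$ with eigenvalues above $1/b$. For a constant $k_0$ and all large $b$, eigenvalue interlacing and the last inequality give
$$\operatorname{rank}\Pi_b\le MK(p(b)-1),\qquad\mathbb E\|(\mathbf I-\Pi_b)\mathbf x\|^2\le\frac{k_0K\mathcal E}{\ln b}.\tag{17}$$

Fix a small $\eta$ and set $b_1=\exp(k_0\mathcal E/\eta^2)$. Let $\Pi'$ project onto the orthogonal complement of the range of $\mathbf W\Pi_{b_1}$. By Cauchy–Schwarz,
$$\operatorname{rank}\Pi'=\mathbb E\langle\mathbf W^\top\Pi'\mathbf g,(\mathbf I-\Pi_{b_1})\mathbf x\rangle+\mathbb E\langle\Pi'\mathbf g,\mathbf g-\mathbf{Wx}\rangle\le K\sqrt\nu\,(\eta+N^{-1/2}).$$
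Hence $p(b_1)\ge\rho_2-O(\eta)$ for large $N$.

Next let $b\ge b_1$ and $u=b^{-1/\eta}\ge1/N$, and let $\Sigma$ be the covariance of $(\mathbf g,\mathbf x)$. The Schur complement of $u\mathbf I+\Sigma$ for round $t$ dominates $u\mathbf I+\mathbf A_t$. Therefore
$$\ln\det(\mathbf I+\Sigma/u)\ge(1-\eta)Kp(b)\ln(1/u).$$

For an upper bound, let $\Pi$ be any orthogonal projection with $\mathbb E\|(\mathbf I-\Pi)\mathbf x\|^2\le uK$. The change of variables $(\mathbf g,\mathbf x)\mapsto(\mathbf g-\mathbf{Wx},\mathbf x)$ has determinant one. After this change, apply Fischer's determinant inequality to the three blocks $\mathbf g-\mathbf{Wx}$, $\Pi\mathbf x$ and $(\mathbf I-\Pi)\mathbf x$. This gives
$$\ln\det(\mathbf I+\Sigma/u)\le2\nu K+\big(\operatorname{rank}\Pi\cdot\ln(1/u)+\nu K\big)+K.$$
Take $\Pi=\Pi_{b'}$ with $b'=\exp(k_0\mathcal E/u)$, and then $\Pi=\mathbf I$. We obtain
$$p(b)\le M\big(p(b')-1\big)+O(\eta),\qquad p(b)\le\rho+O(\eta).$$
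Iterate from $b_1$. If $b_r^{1/\eta}\le N$, then $\rho\ge\rho_{r+1}-O(\eta)$, a contradiction. Now apply (15). ∎

For $\rho\ge\rho_r$ and $T\ge r$, Algorithm 1 attains the order in both theorems. It belongs to the first class as it stands. In the second, take $\tau_r=N$ and omit the digital step. Each symbol then has variance at most 2, and the error per entry is at most $r+M\kappa$, so the hypotheses hold for a suitable constant $\nu$.

## VI. Comparison with TCS-H

In TCS-H, a device that transmits in a slot occupies all $M$ sub-channels. It pays $\bar c_{t,n}=\frac1M\sum_mc_{t,n,m}$ per block. The tail of a sum of $M$ i.i.d. nonnegative variables satisfying (1) is asymptotic to $M/x$ [17], so $\bar c$ also satisfies (1). Device-level scheduling is therefore covered by the single-sub-channel case of Theorems 1 and 2.

**Corollary 1.** *Fix $M$ and $\rho\ge1$, let $r=\lfloor\rho\rfloor<T$, and let $B\to\infty$. The least energy of linear schemes with device-level scheduling and $\varepsilon\le1/\ln B$ is*
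$$(r+1-\rho+o(1))\ln^{(r)}B.$$

This optimum is attained without coding. It suffices to keep each entry on the mask for $r$ or $r+1$ passes, retain unsent entries in memory, and raise the threshold in each pass. No other mask rule, linear code or online threshold policy improves the leading term.

The table gives the leading terms for $M=25$, the value used in [2].

| Blocks per entry $\rho$ | Best device-level scheduling | Best sub-channel scheduling |
|---|---|---|
| $1$ | $\ln B$ | $\ln B$ |
| $1.02$ | $0.98\ln B$ | $0.5\ln B$ |
| $1.04$ | $0.96\ln B$ | $\ln\ln B$ |
| $1.0416$ | $0.9584\ln B$ | $\ln\ln\ln B$ |
| $25/24$ | $\frac{23}{24}\ln B$ | at most $3.36$ |

The bound $3.36$ holds for every $N$, with full participation in a single round and $4.2\%$ extra bandwidth. The other entries are asymptotic, and are not numerical predictions for $N=20$.

## VII. Conclusions

We have determined the leading-order energy of online linear aggregation with a common received power on a fixed number of Rayleigh sub-channels. With the device-level rule of TCS-H, each further logarithm costs a full retransmission. Skipping one sub-channel reduces these costs to a geometric series, and no linear scheme does better. Our bounds concern recovery of the sum, and do not assert that every learning task requires it. Open directions include the exact constants in Section V, nonlinear codes over growing horizons, and analog receivers that adapt to the fading.

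## References

[1] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[2] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Time-correlated sparsification for efficient over-the-air model aggregation in wireless federated learning," arXiv:2202.08420.

[3] E. Ozfatura, K. Ozfatura, and D. Gündüz, "Time-correlated sparsification for communication-efficient federated learning," arXiv:2101.08837.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[5] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858.

[6] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," arXiv:1909.00329.

[7] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Dynamic scheduling for over-the-air federated edge learning with energy constraints," *IEEE J. Sel. Areas Commun.*, 2022.

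[8] H. Hellström, V. Fodor, and C. Fischione, "Over-the-air federated learning with retransmissions," arXiv:2111.10267.

[9] S. Tang et al., "Multi-slot over-the-air computation in fading channels," arXiv:2010.13559.

[10] S.-W. Jeon and B. C. Jung, "Opportunistic function computation for wireless sensor networks," *IEEE Trans. Wireless Commun.*, 2016.

[11] F. Wu, L. Chen, N. Zhao, Y. Chen, F. R. Yu, and G. Wei, "Computation over wide-band MAC: Improved achievable rate through sub-function allocation," arXiv:1806.08632.

[12] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Inf. Transm.*, 1974.

[13] R. Ahlswede, "A constructive proof of the coding theorem for discrete memoryless channels with feedback," *Sixth Prague Conf. Information Theory*, 1971.

[14] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, 2010.

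[15] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[16] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, 1998.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Sec. VIII.8. Wiley, 1971.
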